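\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{On generic existence and uniqueness of optimal controls for forward backward stochastic differential equations with $Z$-dependent generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study, in weak formulation and without convexity, the control of multidimensional forward-backward stochastic differential equations whose generator depends nonlinearly on $Z$. The coefficients are Lipschitz, the diffusion coefficient does not depend on $Z$, and the system satisfies a stability condition which covers decoupled, weakly coupled and monotone equations. We consider running costs of quadratic growth, continuous in time and of any prescribed smoothness in the state. For a dense $G_\delta$ set of such costs, we prove that the problem without orthogonal martingale has a strict optimal control. This control is unique in law and is a feedback of $(t,X,Y)$. Along every minimizing sequence, $Z$ converges in law for the norm topology of $L^2$. For decoupled $C^1$ systems with injective diffusion matrix, we obtain a similar theorem for generic bounded continuous costs which do not involve $Z$. In that case an orthogonal martingale is allowed, the initial cost is evaluated at $EY_0$, and $Z$ converges in $L^p$, $p<2$.
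\end{abstract}

\section{Introduction}

This paper concerns the controlled forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{FBSDE}
\left\{
\begin{array}{rcl}
dX_t&=&b(t,X_t,Y_t,Z_t,U_t)\,dt+\sigma(t,X_t,Y_t,U_t)\,dW_t,\\
-dY_t&=&h(t,X_t,Y_t,Z_t,U_t)\,dt-Z_t\,dW_t-dM_t,\\
X_0&=&x_0,\qquad Y_T=\varphi(X_T).
\end{array}\right.
\end{equation}
Here $X$, $Y$ and $W$ have dimensions $d$, $k$ and $m$. The control $U$ takes its values in a compact metric space $K$, and $M$ is a martingale orthogonal to $W$. The cost to be minimized is
\begin{equation}\label{COST}
J_l=E\Big[\psi(X_T)+\int_0^T l(t,X_t,Y_t,Z_t,U_t)\,dt\Big]+g(EY_0).
\end{equation}

For forward equations, existence is classically proved by compactness in a class of relaxed controls. A convexity assumption then gives a strict control \cite{EKNJ,HL}. Bahlali, Gherbal and Mezerdi \cite{BGM}, and then Baghery, Khelfallah, Mezerdi and Turpin \cite{BKMT}, applied this method to FBSDEs whose generator does not depend on $Z$. The latter paper is our starting point. It ends by asking for a natural assumption under which $Z$ is tight, so that this restriction can be removed. Energy estimates give only weak compactness of $Z$, which is adequate when the generator is affine in $z$ (compare \cite{BR}). Nonlinear generators were treated by Buckdahn, Labed, Rainer and Tamer \cite{BLRT} and, for coupled nondegenerate systems, in \cite{BKMM}. These two papers use the Hamilton--Jacobi--Bellman equation. They need a scalar $Y$, the cost $Y_0$, and a convexity condition.

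Smoothness, ellipticity and convexity in the control do not ensure existence when $h$ depends on $Z$ (Example \ref{exZ}). Our aim is to show that such failures are exceptional. We fix the dynamics, $\psi$ and $g$, and prove that \emph{for a generic running cost, $Z$ is tight along every minimizing sequence and a strict optimal control exists}. Generic is meant in the sense of Baire. The optimal control is moreover unique in law and of feedback form. No convexity is assumed in any variable.

In the first part (Theorem \ref{main}) the system is Lipschitz and stable in the sense of $(\mathbf H_2)$ below. It may be coupled, and $\sigma$ may be controlled and degenerate. The costs have quadratic growth and are of class $C^r$ in $(x,y,z)$, for any fixed $0\le r\le\infty$. The infimum over the controls with $M=0$ and constant $Y_0$ is generically attained. For generic costs which are subquadratic in $z$, the optimal control has $M=0$ even if its competitors may use an orthogonal martingale. To our knowledge the theorem is new already for degenerate controlled diffusions, that is for $k=0$.

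In the second part (Theorem \ref{second}) the system is decoupled and $C^1$, and $\sigma$ is injective. We use the running costs of \cite{BKMT}, which are bounded, continuous and independent of $z$. Although such a cost does not see $Z$, it generically forces $Z$ to converge in $L^p$, $p<2$. Here $M$ is allowed to be nonzero.

Generic existence without convexity is known in deterministic control \cite{IZ,Za}, and generic uniqueness of minimizing measures goes back to Ma\~n\'e \cite{Ma}. We use the same Baire scheme. The deterministic proofs penalize the distance to one nearly optimal trajectory. For (\ref{FBSDE}) this would produce a random cost, depending on the whole Brownian path. Our main task is to construct deterministic penalties which depend on the current state only. There are three of them. The first comes from the energy identity for $Y$ and excludes concentration of $Z$. The second oscillates quickly in time and excludes oscillation of $(Z,U)$. The third keeps $Y$ near finitely many graphs over $X$, on which $Z$ is determined by the slope.

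\section{Formulation of the problem}

We write $\xi=(x,y)\in\R^{d+k}$, $\theta=(x,y,z)$, $a=(z,u)$ and $\xi_t=(X_t,Y_t)$. A \emph{basis} is a filtered probability space satisfying the usual conditions, together with an $m$-dimensional $(\cF_t)$-Brownian motion $W$. Throughout the paper we assume:

\medskip\noindent
$(\mathbf H_1)$ The functions $b,\sigma,h,\varphi$ are continuous, and Lipschitz in $\theta$ uniformly in $(t,u)$. The functions $\psi$ and $g$ are continuous, and $\psi$ has at most quadratic growth.

\begin{definition}
A \emph{control} $\alpha$ consists of a basis, a progressively measurable $K$-valued process $U$, and a solution $\Theta=(X,Y,Z,M)$ of (\ref{FBSDE}). We require that $X$ is continuous and adapted, $Y$ is c\`adl\`ag and adapted, $Z$ is progressively measurable, $M$ is a c\`adl\`ag martingale orthogonal to $W$ with $M_0=0$, and
\[
\|\Theta\|^2:=E\Big[\sup_t|X_t|^2+\sup_t|Y_t|^2+\int_0^T|Z_t|^2dt+|M_T|^2\Big]<\infty .
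\]
We denote by $\cA$ the class of all controls, and by $\cA_0$ the class of those with $M=0$ and $Y_0$ constant. A control is \emph{strong} if its filtration is generated by $W$.
\end{definition}

Thus $\cA$ corresponds to the strict controls of \cite{BKMT}, and strong controls belong to $\cA_0$. We write $b_t,\sigma_t,h_t$ for the coefficients along a control, and put
\begin{equation}\label{defD}
\Xi=\varphi(X_T)+\int_0^Th_t\,dt,\qquad
D(\alpha)=\Var Y_0+E|M_T|^2=\Var\Xi-E\int_0^T|Z_t|^2dt,
\end{equation}
where $\Var\Xi=E|\Xi-E\Xi|^2$. Then $\cA_0=\{D=0\}$.

An \emph{approximate solution} on $[s,T]$ is a solution of the equations in which progressively measurable terms $e^b,e^\sigma,e^h$ are added to $b,\sigma,h$, and a random variable $e^\varphi$ is added to $\varphi$. Its \emph{error} $\mathfrak e$ is given by
\[
\mathfrak e^2=E\Big[|e^\varphi|^2+\Big(\int_s^T(|e^b_t|+|e^h_t|)\,dt\Big)^2+\int_s^T|e^\sigma_t|^2dt\Big].
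\]

\noindent
$(\mathbf H_2)$ On every basis and for every $U$, equation (\ref{FBSDE}) has a solution. Moreover there is a constant $C$ with the following property. Let $\Theta$ be a solution and $\Theta'$ an approximate solution on some $[s,T]$, with the same basis, the same $U$ and arbitrary square integrable $X_s,X'_s$. Then, on $[s,T]$,
\[
\|\Theta-\Theta'\|^2\le C\big(\mathfrak e^2+E|X_s-X'_s|^2\big).
\]

This holds for decoupled, weakly coupled and monotone systems (Lemma \ref{stab}).

\medskip\noindent\textbf{Notations}
\begin{itemize}
\item For $r\in\{0,1,\dots,\infty\}$, $\cL^r$ is the space of continuous functions $l(t,\theta,u)$ whose $\theta$-derivatives of each finite order $j\le r$ are jointly continuous and satisfy
\[
\|l\|_j:=\sup\frac{|D^j_\theta l(t,\theta,u)|}{(1+|\theta|)^{(2-j)^+}}<\infty .
\]
It is a Banach space for finite $r$ and a Fr\'echet space for $r=\infty$.
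\item $\cL^r_0$ is the closed subspace of those $l$ such that, for every $\kappa>0$, $|l|\le\kappa|z|^2+C_\kappa(1+|\xi|^2)$ for some $C_\kappa$.
\item $I(l,\alpha)=E\int_0^Tl(t,X_t,Y_t,Z_t,U_t)\,dt$, and $V(l)$ is the infimum of $J_l$ over strong controls.
\item $\mathcal C$ and $L^p$ are spaces of functions on $[0,T]$ with their norm topologies. $L^0$ is the space of $K$-valued functions with convergence in measure.
\end{itemize}

\begin{definition}
Let $\mathbb A$ be $\cA$ or $\cA_0$. The problem of minimizing $J_l$ over $\mathbb A$ is \emph{well posed in $L^p$} if:

(1) an optimal control exists, and all optimal controls give the same law to $(X,Y,Z,U)$;

(2) under this law $(X,Y)$ is a Markov process, and $(Z_t,U_t)$ is a Borel function of $(t,X_t,Y_t)$, $dt\otimes P$-a.e.;

(3) along every minimizing sequence in $\mathbb A$, the laws of $(X^n,Y^n,Z^n,U^n)$ converge weakly to this law on $\mathcal C\times L^2\times L^p\times L^0$.
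\end{definition}

Our first example shows that some costs have to be excluded on account of $Z$ alone.

\begin{example}\label{exZ}
Let $T=2$, $d=m=1$, $k=3$, $K=[-1,1]$, $dX_t=U_t\,dt+dW_t$, and
\[
\varphi(x)=(x,0,0),\qquad h=\Big(0,\ z^1-1,\ \frac{(z^1-1)^2}{1+(z^1-1)^2}\Big).
\]
Let $s_n$ be the Rademacher functions and $B^n=\int_0^\cdot s_n\,dW$. Take $U=0$ on $[0,1)$ and $U=\sin B^n_1$ on $[1,2]$. For $t<1$ we get
\[
Z^1_t-1=s_n(t)e^{(t-1)/2}\cos B^n_t,\qquad Y^2_t=e^{(t-1)/2}\cos B^n_t\int_t^1s_n(r)\,dr,
\]
and both vanish afterwards. Hence $Y^2\to0$, while $Y^3_0=c>0$ does not depend on $n$. With $\psi=0$, $g=|y^3-c|\wedge1$ and $l=|y^2|^2\wedge1$, the infimum is $0$. A control of zero cost would have $Y^2=0$, hence $Z^1=1$ and $Y^3=0$, a contradiction. Measure-valued controls do not help, because $U$ enters linearly.
\end{example}

The second example is the familiar stability of singular arcs. It shows that generic existence fails in the $C^2$ topology with respect to time and state together.

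\begin{example}\label{extime}
Let $k=0$, $T=1$, $K=\{-1,1\}$, $dX_t=U_t\,dt$, $x_0=0$ and $\psi=0$. Let $l=l_1(t,x)+ul_2(t,x)$, where $l_1-x^2$ and $l_2$ are small in $C^2([0,1]\times[-1,1])$. With $L(t,x)=\int_0^xl_2(t,x')\,dx'$, the cost of a path is $\int_0^1(l_1-\partial_tL)(t,X_t)\,dt+L(1,X_1)$. If an optimal control existed, some path with $|\dot X|=1$ would minimize this expression among all $1$-Lipschitz paths from $0$. Comparison with the zero path shows that $\sup|X|$ is small. The integrand is strictly convex in $x$, and its minimizer $x^*(t)$ is small in $C^1$. The median of $X$ and the two paths $x^*\pm\frac12(|t-\frac12|-\frac14)^+$ is $1$-Lipschitz and has the same endpoints as $X$. It lies between $x^*$ and $X$, so by optimality it equals $X$. Thus $X=x^*$ on $[\frac14,\frac34]$, which contradicts $|\dot X|=1$.
\end{example}

\begin{remark}
The initial cost in \cite{BKMT} is $Eg(Y_0)$. It agrees with $g(EY_0)$ on $\cA_0$. The two conventions also give the same infimum over $\cA$, as one sees by conditioning on the events that the bounded variable $Y_0$ lies in small cells. So the controls of Theorem \ref{main} are optimal for both. In general, however, $Eg(Y_0)$ is not stable under weak limits. Take $T=1$, $dX_t=U_t\,dt$, $x_0=0$, $|U|\le1$, $Y_t=E[X_1|\cF_t]$ and the cost $E[Y_0^2-X_1^2]$. The infimum $-1$ is approached by tossing a coin shortly after time $0$. It is not attained, since $|X_1|=1$ makes $X_1$ measurable for $\cF_{0+}=\cF_0$. This is the reason for the convention in (\ref{COST}).
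\end{remark}

\section{Control of coupled FBSDEs}

Our first result is the following.

\begin{theorem}\label{main}
Assume $(\mathbf H_1)$ and $(\mathbf H_2)$, and let $r\in\{0,1,\dots,\infty\}$.

(a) For every $l$ in a dense $G_\delta$ subset of $\cL^r$, the problem over $\cA_0$ is well posed in $L^2$.

(b) For every $l$ in a dense $G_\delta$ subset of $\cL^r_0$, the problem over $\cA$ is well posed in $L^2$, and its optimal controls belong to $\cA_0$.

In both cases the minimum equals the infimum over strong controls.
\end{theorem}

The proof begins with moment bounds and two approximation lemmas. We use them to show that three properties of nearly optimal controls are generic. We then show that these properties imply well-posedness.

\begin{lemma}\label{mom}
There is a constant $C$ such that every $\alpha\in\cA$ satisfies
\begin{gather*}
E\Big[\sup_t|\xi_t|^4+\Big(\int_0^T|Z_t|^2dt\Big)^2+|\Xi|^4\Big]\le C,\qquad E|X_t-X_s|^4\le C|t-s|^2,\\
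E|Y_T-Y_t|^2\le C(T-t),\qquad E\int_0^{T-s}|Y_{t+s}-Y_t|^2dt\le Cs .
\end{gather*}
The laws of $(X,Y)$ are tight on $\mathcal C\times L^2$, and $|J_l(\alpha)-J_{l'}(\alpha)|\le C\|l-l'\|_0$.
\end{lemma}

\begin{proof}
Apply $(\mathbf H_2)$ on $[s,T]$ with $\Theta'=0$, under $P(\cdot|A)$ for $A\in\cF_s$. This gives $|Y_s|\le C(1+|X_s|)$, simultaneously for all $s$ by right continuity.

Let $N_t=Y_t+\int_0^th_r\,dr=E[\Xi|\cF_t]$, and suppose that $X_s\in L^4$. Let $\tau$ be the minimum of $(s+\delta)\wedge T$ and of the first time $t\ge s$ at which $|X_t|+\int_s^t|Z_r|^2dr\ge R$. Denote by $c_1$ and $c_2$ the $L^4$ norms of $\sup_{[s,\tau]}|X|$ and $(\int_s^\tau|Z_r|^2dr)^{1/2}$, which are finite. Burkholder's inequalities for $N$ and $X$ give
\[
c_2\le C(1+c_1)+C\sqrt\delta\,c_2,\qquad c_1\le\|X_s\|_{L^4}+C\sqrt\delta\,(1+c_1+c_2).
\]
For a fixed small $\delta$ we get $c_1+c_2\le C(1+\|X_s\|_{L^4})$. Letting $R\to\infty$ and iterating proves the first bound. The second follows from the forward equation.

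The third follows from $Y_t-\varphi(X_t)=E[\varphi(X_T)-\varphi(X_t)+\int_t^Th_r\,dr\,|\,\cF_t]$. The fourth follows from $\int_0^{T-s}E|N_{t+s}-N_t|^2dt\le sE|\Xi|^2$. It bounds $Y$ in mean square in the Sobolev space $H^{1/4}(0,T)$, which is compactly embedded in $L^2$. Tightness of $X$ is Kolmogorov's criterion.
\end{proof}

A \emph{grid basis} is generated by $W$ and by independent uniform variables $\gamma_i$, where $\gamma_i$ is revealed at the point $t_i$ of a finite partition of $[0,T]$. A \emph{grid control} is a control on such a basis for which $U$ takes finitely many values and is constant on each $[t_i,t_{i+1})$.

\begin{lemma}\label{approx}
Let $\alpha\in\cA$.

(i) There are grid controls $\alpha^n$ such that $D(\alpha^n)\to D(\alpha)$ and $J_l(\alpha^n)\to J_l(\alpha)$ for all $l\in\cL^0$.

(ii) If $l\in\cL^0$ and $|l|\le\kappa|z|^2+C(1+|\xi|^2)$, then $V(l)\le J_l(\alpha)+\kappa D(\alpha)$.

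In particular $V(l)=\inf_{\cA_0}J_l$ for $l\in\cL^0$, and $V(l)=\inf_{\cA}J_l$ for $l\in\cL^0_0$.
\end{lemma}

\begin{proof}
(i) On dyadic partitions, choose adapted step processes $b^n,\sigma^n,h^n,Z^n$ converging to $b_t,\sigma_t,h_t,Z_t$ in $L^2(dt\otimes P)$. Choose also finite-valued adapted step processes $U^n$ converging to $U$ in measure. Put $M^n_t=M_{t_i}$ on $[t_i,t_{i+1})$, $M^n_T=M_T$, and
\[
X^n=x_0+\int_0^\cdot b^n\,dt+\int_0^\cdot\sigma^n\,dW,\qquad
Y^n=Y_0-\int_0^\cdot h^n\,dt+\int_0^\cdot Z^n\,dW+M^n .
\]
Then $(X^n,Y^n)\to(X,Y)$ in $L^2(dt\otimes P)$, and in $L^2(P)$ at time $T$. So these processes satisfy the equations for $U^n$ up to an error which tends to $0$. We now change the basis so that $M^n$ becomes a martingale.

Let $\zeta_i$ collect $Y_0$, $M_{t_i}$ and the values of the step processes on $[t_i,t_{i+1})$. The conditional law of $\zeta_i$ given $W,\zeta_0,\dots,\zeta_{i-1}$ involves $W$ only up to time $t_i$. Hence we can construct a copy of $(W,(\zeta_i))$ on a grid basis, using $\gamma_i$ to sample this conditional law. On the original basis, every bounded $\cF_{t_i}\vee\sigma(W)$-measurable variable is the sum of an $\cF_{t_i}$-measurable variable and a stochastic integral against $W$ over $[t_i,T]$. By orthogonality,
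\[
E\big[M_{t_{i+1}}-M_{t_i}\,\big|\,\cF_{t_i}\vee\sigma(W)\big]=0 .
\]
Therefore the copy of $M^n$ is a martingale on the grid basis. It has finite variation, so it is orthogonal to $W$. By $(\mathbf H_2)$, the exact solution for $U^n$ on this basis differs from the copy of $(X^n,Y^n,Z^n,M^n)$ by $o(1)$ in norm. This proves (i).

(ii) By (i) we may assume that $\alpha$ is a grid control. Then $M$ is constant between grid points, and it does not jump at $T$ because $\Xi$ is $\cF_{T-}$-measurable. Let $I_\varepsilon=\bigcup_{t_i<T}[t_i,t_i+\varepsilon]$. Let $\lambda$ be equal to $t_i$ on $[t_i,t_i+\varepsilon]$ and map $[t_i+\varepsilon,t_{i+1}]$ affinely onto $[t_i,t_{i+1}]$.

Given a Brownian motion $W'$, realize $\alpha$ by setting $W_{\lambda(t)}=\int_0^t\dot\lambda^{1/2}\,dW'$ and by taking $\gamma_i$ to be a function of $W'_{t_i+\varepsilon}-W'_{t_i}$. Put
\[
X'_t=X_{\lambda(t)},\qquad Y'_t=E[\Xi|\cF^{W'}_t]-\int_0^{\lambda(t)}h_s\,ds,\qquad \Xi=E\Xi+\int_0^TZ'_t\,dW'_t .
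\]
Let $U'_t=U_{\lambda(t)}$ outside $I_\varepsilon$, and let $U'$ be a fixed point of $K$ on $I_\varepsilon$. Outside $I_\varepsilon$ we have $Y'_t=Y_{\lambda(t)}$ and $Z'_t=\dot\lambda^{1/2}Z_{\lambda(t)}$. Hence $E\int_{I_\varepsilon}|Z'_t|^2dt=D(\alpha)$ by (\ref{defD}).

The quadruple $(X',Y',Z',0)$ is an approximate solution for $U'$. The part of the error outside $I_\varepsilon$ tends to $0$ with $\varepsilon$, by a change of variable and dominated convergence. The part on $I_\varepsilon$ is $O(\sqrt\varepsilon)$, because drift errors are measured in $L^1(dt)$ and $\sigma$ does not depend on $z$. So the strong control defined by $U'$ is within $o(1)$ of this quadruple. Its running cost on $I_\varepsilon$ is at most $\kappa D(\alpha)+o(1)$, and the rest of its cost tends to $J_l(\alpha)$.
\end{proof}

We now regard $a=(z,u)$ as the action in a forward equation for $\xi$, with coefficients
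\[
B(t,\xi,a)=\begin{pmatrix}b\\-h\end{pmatrix},\qquad \Sigma(t,\xi,a)=\begin{pmatrix}\sigma\\ z\end{pmatrix}.
\]
A \emph{flow} $(\nu,q)$ is a weakly continuous family of laws $(\nu_t)_{t\le T}$ on $\R^{d+k}$, with a Borel probability kernel $q(t,\xi,da)$, subject to the following conditions. First, $\nu_0$ is a Dirac mass at a point $\xi_0=(x_0,y_0)$, and $\nu_T$ is carried by the graph of $\varphi$. Second, $\mu=q(t,\xi,da)\nu_t(d\xi)dt$ integrates $|\theta|^2$, and
\begin{equation}\label{FP}
\int\Big(\partial_t\chi+B\cdot\nabla\chi+\tfrac12\operatorname{tr}(\Sigma\Sigma^*D^2\chi)\Big)d\mu=0,\qquad \chi\in C_c^{1,2}((0,T)\times\R^{d+k}).
\end{equation}
Its cost is $J_l(\nu,q)=\int\psi\,d\nu_T+g(y_0)+\int l\,d\mu$. By It\^o's formula, the laws of $(\xi_t,Z_t,U_t)$ under a strong control form a flow with the same cost.

Fix a dense sequence $(u_j)$ in $K$. Let $\mathfrak F$ be the countable family made of the functions $\operatorname{dist}(u,u_j)$ and of the arctangents of the entries of $z$. The next lemma is a chattering lemma in which the action becomes almost a function of the current state. The essential point is that the regularity of this function in $\xi$ does not deteriorate.

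\begin{lemma}\label{chat}
Let $(\nu,q)$ be a flow, $f\in\mathfrak F$ and $\eta>0$. There are continuous functions $F_n(t,\xi)$ with $|F_n|\le\sup|f|$, whose $\xi$-derivatives of each order are continuous and bounded uniformly in $n$, such that $\pi_n=|f(a)-F_n(t,\xi)|^2$ satisfies
\[
\limsup_nV(l+\varepsilon\pi_n)\le J_l(\nu,q)+\varepsilon\eta\qquad\text{for all }l\in\cL^0,\ \varepsilon>0 .
\]
\end{lemma}

\begin{proof}
Choose a Borel map $G(r,t,\xi)$ which sends Lebesgue measure in $r\in[0,1)$ to $q(t,\xi,\cdot)$. By Lemma \ref{super}, there are a filtration $(\cF_t)$, an $\R^m$-valued white noise $\mathcal W$ on $[0,T]\times[0,1)$ and a continuous adapted process $\hat\xi$ with marginals $\nu_t$, such that
\[
\hat\xi_t=\xi_0+\int_0^t\!\!\int_0^1B(s,\hat\xi_s,a_s(r))\,dr\,ds+\int_0^t\!\!\int_0^1\Sigma(s,\hat\xi_s,a_s(r))\,\mathcal W(ds,dr),
\]
where $a_s(r)=G(r,s,\hat\xi_s)$. In particular $E\sup_t|\hat\xi_t|^2<\infty$.

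Let $\delta_n=T2^{-n}$, $t_i=i\delta_n$, and $\underline t=t_i$ for $t\in[t_i,t_{i+1})$. Choose actions $a^n_i(r)$, measurable for $\cF_{t_i}\otimes\mathcal B([0,1))$, such that the corresponding step processes converge to $a_t(r)$ in $dt\otimes dr\otimes P$-measure, with $z$-components converging in $L^2$. We turn the variable $r$ into time, in the spirit of \cite{Me}, by setting
\[
W^n_{t_i+r\delta_n}=W^n_{t_i}+\mathcal W\big((t_i,t_{i+1}]\times[0,r)\big),\qquad \tilde a^n_{t_i+r\delta_n}=a^n_i(r).
\]
Then $W^n$ is a Brownian motion for the usual augmentation of $\cF_{\underline t}\vee\sigma(W^n_s,s\le t)$, and $\tilde a^n=(\tilde Z^n,U^n)$ is progressively measurable. Put
\[
\tilde\xi^n_t=\xi_0+\int_0^tB(\underline s,\hat\xi_{\underline s},\tilde a^n_s)\,ds+\int_0^t\Sigma(\underline s,\hat\xi_{\underline s},\tilde a^n_s)\,dW^n_s .
\]
Over $[t_i,t_{i+1}]$, these two integrals equal the integrals of $B(t_i,\hat\xi_{t_i},a^n_i(r))$ against $dr\,ds$ and of $\Sigma(t_i,\hat\xi_{t_i},a^n_i(r))$ against $\mathcal W$. Hence $\max_iE|\tilde\xi^n_{t_i}-\hat\xi_{t_i}|^2\to0$. Since $E\int_0^T|\tilde\xi^n_t-\tilde\xi^n_{\underline t}|^2dt\le C\delta_n$, we also have $\tilde\xi^n\to\hat\xi$ in $L^2(dt\otimes P)$.

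The map $\tau_n(t,r)=\underline t+r\delta_n$ sends $dt\,dr$ to $dt$, and
\begin{equation}\label{unfold}
(\tau_n,\tilde\xi^n_{\tau_n},\tilde a^n_{\tau_n})\longrightarrow(t,\hat\xi_t,a_t(r))
\end{equation}
in $dt\otimes dr\otimes P$-measure, the components $\xi$ and $z$ converging in $L^2$. Also $\hat\xi_T$ lies on the graph of $\varphi$. It follows that $(\tilde\xi^n,\tilde Z^n,0)$ is an approximate solution for $U^n$ whose error tends to $0$.

Let $\alpha^n$ be the exact solution for $U^n$ on this basis. By $(\mathbf H_2)$, $D(\alpha^n)\to0$ and $EY^n_0\to y_0$. The terminal states converge to $\hat\xi_T$ in $L^2$, and (\ref{unfold}) holds for $\alpha^n$ too. Thus $J_l(\alpha^n)\to J_l(\nu,q)$.

Finally choose a smooth function $F(r,t,\xi)$, compactly supported in $(0,1)\times[0,T]\times\R^{d+k}$, with $|F|\le\sup|f|$ and
\[
\int|f(G(r,t,\xi))-F(r,t,\xi)|^2\,dr\,\nu_t(d\xi)\,dt\le\eta .
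\]
Extend it periodically in $r$ and put $F_n(t,\xi)=F(t/\delta_n,t,\xi)$. Since $\tau_n/\delta_n=r$ modulo $1$, (\ref{unfold}) gives $\lim I(\pi_n,\alpha^n)\le\eta$. We conclude by Lemma \ref{approx}(ii), in which $\kappa$ depends only on $l$ because $\pi_n$ is bounded.
\end{proof}

From now on $(\mathbb A,\mathbb L)$ is one of the pairs $(\cA_0,\cL^r)$, $(\cA,\cL^r_0)$ and $(\cA,C_b)$. Here $C_b$ is the space of bounded continuous functions of $(t,x,y,u)$, with the supremum norm; it will be used in the next section. In each case $V(l)=\inf_{\mathbb A}J_l$ on $\mathbb L$.

We say that a property of controls holds \emph{near the optimum of $l$} if, for some $\delta>0$, it holds for all $\alpha\in\mathbb A$ with $J_l(\alpha)<V(l)+\delta$. By the last assertion of Lemma \ref{mom}, the set of such $l$ is open in $\mathbb L$. Moreover, for $l,\pi\in\mathbb L$ and $\varepsilon>0$,
\begin{equation}\label{pen}
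V(l+\varepsilon\pi)<V(l)+\varepsilon\eta\quad\Longrightarrow\quad I(\pi,\alpha)<\eta\ \text{ near the optimum of }l+\varepsilon\pi ,
\end{equation}
because $J_{l+\varepsilon\pi}(\alpha)\ge V(l)+\varepsilon I(\pi,\alpha)$.

Let $\mathfrak T$ be a countable subset of $C_c^\infty([0,T]\times\R^{d+k})$ which is dense for the supremum norm. Consider the following properties of $l$.

\medskip\noindent
$(\mathbf G_1)$ For each $\eta>0$ there is $R$ such that $D(\alpha)+E\int_0^T|Z_t|^21_{\{|Z_t|>R\}}dt<\eta$ near the optimum.

\smallskip\noindent
$(\mathbf G_2)$ For each $f\in\mathfrak F$ and $\eta>0$ there is a bounded continuous $F$ such that
\[
E\int_0^T|f(Z_t,U_t)-F(t,\xi_t)|^2dt<\eta\quad\text{near the optimum.}
\]

\noindent
$(\mathbf G_3)$ For each $\chi\in\mathfrak T$ and $\eta>0$ there is $c\in\R$ such that $|I(\chi,\alpha)-c|<\eta$ near the optimum.

\begin{lemma}\label{generic}
Property $(\mathbf G_3)$ holds on a dense $G_\delta$ subset of $\mathbb L$. So do $(\mathbf G_1)$ and $(\mathbf G_2)$ when $\mathbb L$ is $\cL^r$ or $\cL^r_0$.
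\end{lemma}

\begin{proof}
For fixed $\eta$, $f$ and $\chi$, each condition defines an open set. By Baire's theorem it is enough to show that these sets are dense.

\emph{Property $(\mathbf G_3)$.} The function $s\mapsto V(l+s\chi)$ is concave, so it is differentiable at arbitrarily small $s$. If $\alpha$ is $\delta$-optimal for $l+s\chi$, then
\[
V(l+(s\pm s')\chi)\le V(l+s\chi)+\delta\pm s'I(\chi,\alpha).
\]
Taking $s'$ and then $\delta$ small, we see that $I(\chi,\alpha)$ is within $\eta$ of the derivative.

\emph{Property $(\mathbf G_1)$.} Let $\alpha^n$ be a minimizing sequence of strong controls for $l$, with $Y^n_0\to y_0$. For every $\alpha\in\cA$, It\^o's formula gives
\[
Q(\alpha):=E\Big[|Y_0-y_0|^2+|M_T|^2+\int_0^T|Z_t|^2dt\Big]=E\Big[|Y_T-y_0|^2+2\int_0^T(Y_t-y_0)\cdot h_t\,dt\Big].
\]
Let $w$ be a continuous probability density on $[0,T]$ concentrated near $T$, and put $H_0=w(t)|y-y_0|^2+2(y-y_0)\cdot h$. By Lemma \ref{mom} we can choose $w$ so that $|Q-I(H_0,\cdot)|\le\eta/2$ on $\cA$. The same lemma bounds $H_0$, evaluated along any control, in $L^{4/3}(dt\otimes P)$. After cutting off and mollifying in $\theta$, we obtain $H\in\cL^\infty_0$ such that
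\[
|Q(\alpha)-I(H,\alpha)|\le\eta\qquad\text{for all }\alpha\in\cA .
\]

Let $\omega$ be smooth with $1_{\{|z|\le1\}}\le\omega\le1_{\{|z|\le2\}}$, and put $\omega_R(z)=|z|^2\omega(z/R)$. Choose $R_n\ge1$ with $I(|z|^2-\omega_{R_n},\alpha^n)\to0$. The sequence $\pi_n=H-\omega_{R_n}$ is bounded in $\cL^\infty_0$, and $\limsup I(\pi_n,\alpha^n)\le\eta$.

Fix $\varepsilon$ so small that all the costs $l+\varepsilon\pi_n$ lie in a given neighborhood of $l$. For large $n$ we have $V(l+\varepsilon\pi_n)<V(l)+2\varepsilon\eta$. By (\ref{pen}), near the optimum of $l+\varepsilon\pi_n$,
\[
D(\alpha)+E\int_0^T|Z_t|^21_{\{|Z_t|>2R_n\}}dt\le Q(\alpha)-I(\omega_{R_n},\alpha)<3\eta .
\]

\emph{Property $(\mathbf G_2)$.} By the previous step, it suffices to approximate a cost $l$ which satisfies $(\mathbf G_1)$. Along a minimizing sequence of strong controls, $|Z^n|^2$ is then uniformly integrable for $dt\otimes P$. Hence $\sup_nE|\xi^n_t-\xi^n_s|^2\to0$ as $|t-s|\to0$. Along a subsequence, the laws of $\xi^n_t$ converge for all $t$ to a continuous family $\nu_t$. The laws of $(t,\xi^n_t,Z^n_t,U^n_t)$ under $dt\otimes P$ converge to a measure $q(t,\xi,da)\nu_t(d\xi)dt$.

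Uniform integrability allows us to pass to the limit in (\ref{FP}) and in the cost. So $(\nu,q)$ is a flow and $J_l(\nu,q)=V(l)$. The sequence $\pi_n$ given by Lemma \ref{chat} for this flow is bounded in $\cL^\infty_0$. We fix $\varepsilon$ as before and take $n$ large. Then (\ref{pen}) gives $I(\pi_n,\alpha)<2\eta$ near the optimum of $l+\varepsilon\pi_n$.
\end{proof}

\begin{lemma}\label{limit}
Let $l\in\mathbb L$ satisfy $(\mathbf G_2)$ and $(\mathbf G_3)$.

(i) If $l$ also satisfies $(\mathbf G_1)$, the problem over $\mathbb A$ is well posed in $L^2$ and its optimal controls belong to $\cA_0$.

(ii) If $(\mathbb A,\mathbb L)=(\cA,C_b)$, the problem is well posed in $L^p$ for $1\le p<2$.
\end{lemma}

\begin{proof}
\emph{Step 1: convergence.} Let $\alpha^n$ be a minimizing sequence. By Lemma \ref{mom} and Skorokhod's theorem, we may pass to a subsequence and assume that $(W^n,X^n,Y^n)\to(W,X,Y)$ a.s.\ in $\mathcal C\times\mathcal C\times L^2$. We enlarge the space so that it also carries $(Z^n,U^n)$, with the correct joint laws.

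For bounded continuous $F$ we have $F(t,\xi^n_t)\to F(t,\xi_t)$ in $L^2(dt\otimes P)$. By $(\mathbf G_2)$, each sequence $f(Z^n,U^n)$, $f\in\mathfrak F$, is therefore Cauchy in $L^2(dt\otimes P)$, and its limit is a function of $(t,\xi_t)$. The family $\mathfrak F$ separates points, $K$ is compact and $Z^n$ is bounded in $L^2$. Hence $(Z^n,U^n)$ converges in measure to a pair $(Z,U)$ which is a Borel function of $(t,\xi_t)$. Moreover $Z^n\to Z$ in $L^p(dt\otimes P)$ for $p<2$, and also for $p=2$ under $(\mathbf G_1)$.

\emph{Step 2: the limit is an optimal control.} Let $(\cF_t)$ be the usual augmentation of the filtration generated by the restrictions of $(W,X,Y,Z,U)$ to $[0,t]$. Take predictable representatives of $Y,Z,U$, and define $\Xi$ by (\ref{defD}). By the fourth moment bounds, $\Xi^n\to\Xi$ in $L^2$.

The conditional identities below hold for each $n$. They pass to the limit when tested against bounded continuous functions of the past. First, $W$ is an $(\cF_t)$-Brownian motion. Next, $L=X-x_0-\int_0^\cdot b_t\,dt$ is a martingale with $d\langle L\rangle_t=\sigma_t\sigma_t^*dt$ and $d\langle L,W\rangle_t=\sigma_t\,dt$, so that $L=\int_0^\cdot\sigma_t\,dW_t$. Finally, for $s\le t$,
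\[
E\Big[\int_s^t\Big(Y_r+\int_0^rh_{r'}dr'-\Xi\Big)dr\,\Big|\,\cF_s\Big]=0,\qquad
E\Big[\Xi(W_t-W_s)^*-\int_s^tZ_r\,dr\,\Big|\,\cF_s\Big]=0 .
\]
Put $N_t=E[\Xi|\cF_t]$. The first identity shows that $N-\int_0^\cdot h_t\,dt$ is a c\`adl\`ag representative of $Y$, with terminal value $\varphi(X_T)$. The second shows that $M=N-N_0-\int_0^\cdot Z\,dW$ is orthogonal to $W$.

We have obtained a control $\alpha\in\cA$, and $EY_0=E\Xi=\lim EY^n_0$. The running and terminal costs converge by uniform integrability, so $J_l(\alpha)=V(l)$. Under $(\mathbf G_1)$, formula (\ref{defD}) gives $D(\alpha)=\lim D(\alpha^n)=0$. Thus $\alpha\in\mathbb A$ is optimal. Under $(\mathbf G_1)$ every other optimal control also has $D=0$.

\emph{Step 3: uniqueness.} We adapt the argument of Stroock and Varadhan \cite{SV} which passes from one-dimensional marginals to laws. By $(\mathbf G_3)$, all optimal controls give the same law to $\xi_t$ for almost every $t$. This extends to $t<T$ by right continuity, and to $t=T$ because $X$ is continuous and $Y_T=\varphi(X_T)$.

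Let $\alpha,\alpha'$ be optimal controls, realized on their canonical Polish spaces with the filtrations they generate. Fix $s<T$. Couple them so that $\xi_s=\xi'_s$ and so that they are conditionally independent given this variable. For $t\ge s$, conditional expectations of functionals of $\alpha$ given $\cF_t\vee\cF'_t$ equal those given $\cF_t$, and similarly for $\alpha'$.

Let $A\in\cF_s$. Define $\alpha''$ to follow $\alpha$, except that on $A$ and after time $s$ it follows $\alpha'$, using the increments of $W'$ and $M'$. Its filtration is the augmentation of $\cF_t$ for $t<s$ and of $\cF_t\vee\cF'_t$ for $t\ge s$. Define $\alpha'''$ in the same way, with the same event $A$ and the roles of $\alpha,\alpha'$ exchanged. By the preceding observation both belong to $\mathbb A$. Their initial values are $Y_0$ and $Y'_0$, so
\[
J_l(\alpha'')+J_l(\alpha''')=J_l(\alpha)+J_l(\alpha').
\]
Hence $\alpha''$ is optimal, and $\xi''_t$ has the law of $\xi_t$. For $t>s$ and bounded Borel $\Phi$, this means that $E[1_A\Phi(\xi_t)]=E[1_A\Phi(\xi'_t)]$. By conditional independence,
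\[
E[\Phi(\xi_t)|\cF_s]=E[\Phi(\xi'_t)|\xi'_s].
\]
So $\xi$ is Markov and has the same transition probabilities as $\xi'$. By symmetry the two processes have the same law.

By $(\mathbf G_2)$, for every optimal control, $f(Z,U)$ is the $L^2$ limit of a sequence $F_j(t,\xi_t)$, where the $F_j$ depend only on $l$ and $f$. Hence the law of $(X,Y,Z,U)$ is unique. Steps 1 and 2 apply to every subsequence of a minimizing sequence, so the whole sequence converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $(\mathbb A,\mathbb L)=(\cA_0,\cL^r)$ for (a) and $(\cA,\cL^r_0)$ for (b). By Lemma \ref{generic}, the three properties hold together on a dense $G_\delta$ set. Lemma \ref{limit}(i) applies on this set. The value is identified by Lemma \ref{approx}.
\end{proof}

The theorem has a consequence which holds for every cost.

\begin{corollary}
Assume $(\mathbf H_1)$ and $(\mathbf H_2)$. For every $l\in\cL^0$ and $\varepsilon>0$ there is $\alpha\in\cA_0$ with $J_l(\alpha)\le V(l)+\varepsilon$, such that $(X,Y)$ is Markov and $(Z_t,U_t)$ is a Borel function of $(t,X_t,Y_t)$, $dt\otimes P$-a.e.
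\end{corollary}

\begin{proof}
By Lemma \ref{mom}, an optimal control for $l'$ is $2C\|l-l'\|_0$-optimal for $l$. Choose $l'$ close to $l$ in the dense set of Theorem \ref{main}(a).
\end{proof}

\section{Control of decoupled FBSDEs with bounded costs}

The penalties used so far depend on $z$, and are small only in a weighted norm. We now restrict the running cost to $C_b$, the class used in \cite{BKMT}. We assume:

\medskip\noindent
$(\mathbf H_3)$ The coefficients $b$ and $\sigma$ do not depend on $(y,z)$, and $\sigma(t,x,u)$ has rank $m$ everywhere. The functions $b,\sigma,h,\varphi$ are differentiable in $\theta$, with derivatives continuous in $(t,\theta)$.

\medskip
Then $(\mathbf H_2)$ holds by Lemma \ref{stab}. The rank condition holds when $\sigma$ is invertible. It can also be arranged for any decoupled system by appending $W$ to $X$, in which case the running cost is allowed to depend on $W_t$.

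\begin{theorem}\label{second}
Assume $(\mathbf H_1)$ and $(\mathbf H_3)$. For every $l$ in a dense $G_\delta$ subset of $C_b([0,T]\times\R^d\times\R^k\times K)$, the problem (\ref{FBSDE})--(\ref{COST}) over $\cA$ is well posed in $L^p$ for all $1\le p<2$. The minimum equals the infimum over strong controls.
\end{theorem}

The proof rests on two lemmas about graphs over $(t,x)$. We call a continuous $\R^k$-valued function $v(t,x)$ \emph{regular} if its gradient $\nabla v$ in $x$ is bounded and continuous, and if $|v(s,x)-v(t,x)|=o(|s-t|^{1/2})$ locally uniformly.

\begin{lemma}\label{sheets}
For every $l\in C_b$ and $\delta>0$ there is a $\delta$-optimal control in $\cA$ such that $(t,X_t,Y_t)$ stays in a finite union of graphs of regular functions, each defined on a set $[t',t'']\times\R^d$.
\end{lemma}

\begin{proof}
Start from a $\delta/2$-optimal grid control. We have $dW_t=(\sigma_t^*\sigma_t)^{-1}\sigma_t^*(dX_t-b_t\,dt)$. By induction on $i$, the variable $U_{t_i}$ is therefore a function of $X|_{[0,t_i]}$ and $\gamma_0,\dots,\gamma_i$. Outside an event of small probability, it coincides with a function of finitely many \emph{labels} $1_{\{\gamma_j\le c\}}$ and $1_O(X_s)$, where $j\le i$, $s\le t_i$ and $O$ is a bounded box.

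Add these times $s$ to the grid. Replace each label $1_O(X_s)$ by $1_{\{\gamma'\le p(X_s)\}}$, where $\gamma'$ is a new independent uniform variable revealed at time $s$. Here $p\in C_c^\infty(\R^d;[0,1])$ is close to $1_O$ in $L^1$ of the law of $X_s$. Adding these variables to the basis does not change the solution for $U$.

Now solve the forward equation interval by interval, computing the control from the labels of the new solution. By pathwise uniqueness, the new control coincides with $U$ outside an event of arbitrarily small probability. By $(\mathbf H_2)$ we can make it $\delta$-optimal.

Let $S_i$ be the finite-valued vector of labels observed up to time $t_i$ in the refined grid. The control on $[t_i,t_{i+1})$ is $u_i(S_i)$. Given $\cF_{t_{i+1}-}$, the law of $S_{i+1}$ is $p_i(S_i,\cdot,X_{t_{i+1}})$, where $p_i$ is smooth in $x$ with compactly supported gradient. Define $v_{i,j}(t,x)=Y^{t,x}_t$ by backward induction on $i$. Here $(X^{t,x},Y^{t,x},Z^{t,x})$ solves the Brownian system on $[t,t_{i+1}]$ with constant control $u_i(j)$. The terminal function is $\varphi$ on the last interval, and
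\[
x\longmapsto\sum_{j'}p_i(j,j',x)\,v_{i+1,j'}(t_{i+1},x)
\]
on the others. By the Markov property \cite{EPQ}, the process $v_{i,S_i}(t,X_t)$, $t\in[t_i,t_{i+1})$, solves the backward equation. Its jumps at the grid points have conditional mean zero and form $M$. By uniqueness this process is $Y$.

It remains to check that $v=v_{i,j}$ is regular when its terminal function is $C^1$ with bounded gradient. This property of the terminal function is then inherited at the next step. Differentiability is classical \cite{EPQ}, and we recall the argument. Put $X^{t,x}_s=x$ for $s\le t$ and solve the backward equation on all of $[t_i,t_{i+1}]$. The solution is continuous in $(t,x)$ for the norm $\|\cdot\|$. Its difference quotients in $x$ solve linear decoupled systems whose coefficients are bounded and converge in measure. So they converge to the solution of the linearized system, which is continuous in $(t,x)$ for the same reason. Hence $\nabla v$ is bounded and continuous.

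Finally, for $s>t$ and $X=X^{t,x}$,
\begin{align*}
v(t,x)-v(s,x)={}&E\big[v(s,X_s)-v(s,x)-\nabla v(s,x)(X_s-x)\big]\\
&+E\int_t^s\big(\nabla v(s,x)b_r+h_r\big)dr .
\end{align*}
The first term is $o(\sqrt{s-t})$ locally uniformly, because $\nabla v$ is bounded and continuous and $\|X_s-x\|_{L^2}=O(\sqrt{s-t})$. So is the second, by the Cauchy--Schwarz inequality, because $(b_r,h_r)$ stays in a compact subset of $L^2(dr\otimes P)$ when $x$ is bounded.
\end{proof}

The next estimate is uniform over all controls. It says that $Z$ cannot oscillate while $Y$ is near a regular graph.

\begin{lemma}\label{pin}
Let $v$ be regular, with compact support in $(0,T)\times\R^d$. Then
\[
\lim_{\rho\downarrow0}\ \sup_{\alpha\in\cA}E\int_0^T1_{\{|Y_t-v(t,X_t)|\le\rho\}}\,|Z_t-\nabla v(t,X_t)\sigma_t|^2dt=0 .
\]
\end{lemma}

\begin{proof}
Let $v_\rho$ be the convolution of $v$ with an even smooth kernel of width $\rho^2$ in $t$ and $\rho$ in $x$. Regularity gives, in the supremum norm,
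\[
v_\rho-v=o(\rho),\qquad\nabla v_\rho-\nabla v=o(1),\qquad|\partial_tv_\rho|+|D^2v_\rho|=o(1/\rho).
\]
Let $\Delta_t$ be the $i$-th coordinate of $Y_t-v_\rho(t,X_t)$. By It\^o's formula and Lemma \ref{mom}, its drift has norm $o(1/\rho)$ in $L^1(dt\otimes P)$, uniformly in $\alpha$. Also $E|\Delta_T-\Delta_0|\le C$.

Choose a convex $C^2$ function $\beta$ with $\beta''=1$ on $[-2\rho,2\rho]$ and $|\beta'|\le3\rho$. Apply It\^o's formula to $\beta(\Delta_t)$. Since $M$ is orthogonal to $W$ and $\beta$ is convex, the second order and jump terms due to $M$ are nonnegative. Therefore
\[
\frac12E\int_0^T1_{\{|\Delta_t|\le2\rho\}}\,|Z^i_t-\nabla v^i_\rho(t,X_t)\sigma_t|^2dt\le3\rho\,\big(C+o(1/\rho)\big)=o(1).
\]
For small $\rho$, the inequality $|Y_t-v(t,X_t)|\le\rho$ implies $|\Delta_t|\le2\rho$. It remains to sum over $i$ and to use $\nabla v_\rho\to\nabla v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
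By Lemmas \ref{approx}, \ref{generic} and \ref{limit}(ii), it suffices to prove that $(\mathbf G_2)$ holds on a dense $G_\delta$ subset of $C_b$.

\emph{Step 1: the control.} Let $f=\operatorname{dist}(\cdot,u_j)$, $l\in C_b$ and $\varepsilon,\eta>0$. Apply Lemma \ref{chat} to the flow of a strong control whose cost is less than $V(l)+\varepsilon\eta$. The functions $\pi_n$ do not depend on $z$, and they are bounded by $4\sup|f|^2$. For large $n$, (\ref{pen}) gives $I(\pi_n,\alpha)<2\eta$ near the optimum of $l+\varepsilon\pi_n$. Since $\varepsilon$ is arbitrary, $(\mathbf G_2)$ holds generically for all these $f$.

\emph{Step 2: the slope.} We claim that generically, for each $\eta>0$, there is a bounded continuous matrix function $\Lambda(t,\xi)$ such that
\begin{equation}\label{slope}
E\int_0^T|Z_t-\Lambda(t,\xi_t)\sigma(t,X_t,U_t)|^2\wedge1\,dt<3\eta\quad\text{near the optimum.}
\end{equation}
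The condition is open, so we prove density. Given $l$ and $\varepsilon$, let $\alpha^*$ be an $\varepsilon\eta$-optimal control as in Lemma \ref{sheets}. By inner regularity there are finitely many disjoint compact sets $\Gamma_j$ such that the expected time spent by $(t,\xi^*_t)$ outside $\Gamma=\bigcup_j\Gamma_j$ is less than $\eta$. Each $\Gamma_j$ can be chosen in one of the graphs, away from the ends of its time interval. After multiplication by a smooth cutoff, it lies in the graph of a regular function $v_j$ with compact support in $(0,T)\times\R^d$.

Choose $\Lambda$ equal to $\nabla v_j(t,x)$ in a neighborhood of $\Gamma_j$, and put
\[
\pi(t,\xi)=1\wedge\rho^{-1}\operatorname{dist}((t,\xi),\Gamma).
\]
By Lemma \ref{pin} and the uniform continuity of the $v_j$, we can take $\rho$ so small that
\[
E\int_0^T1_{\{\pi(t,\xi_t)<1\}}|Z_t-\Lambda(t,\xi_t)\sigma_t|^2dt\le\eta\qquad\text{for all }\alpha\in\cA .
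\]
Whatever $\rho$ is, we have $0\le\pi\le1$ and $I(\pi,\alpha^*)<\eta$. By (\ref{pen}), $I(\pi,\alpha)<2\eta$ near the optimum of $l+\varepsilon\pi$. Thus this cost satisfies (\ref{slope}).

\emph{Step 3: the integrand $Z$.} Let $l$ have the properties of Steps 1 and 2, and let $H(t,\xi,u)$ be bounded and continuous. By the Stone--Weierstrass theorem and truncation, $H$ is a bounded, locally uniform limit of Lipschitz functions of $(t,\xi)$ and of finitely many distances $\operatorname{dist}(u,u_j)$. By Lemma \ref{mom} and Step 1, the approximation required in $(\mathbf G_2)$ therefore holds for $H(t,\xi_t,U_t)$ in place of $f(Z_t,U_t)$. Take for $H$ the arctangent of an entry of $\Lambda\sigma$. By (\ref{slope}), it is within $C\sqrt\eta$ of the arctangent of the same entry of $Z$, in $L^2(dt\otimes P)$, near the optimum. This gives $(\mathbf G_2)$ for all $f\in\mathfrak F$.
\end{proof}

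\section{Conclusion}

For the Lipschitz systems considered here, the tightness of $Z$ asked for in \cite{BKMT} holds along all minimizing sequences once a meager set of running costs is removed. The same restriction takes the place of convexity and gives a strict feedback control, unique in law. Example \ref{exZ} shows that the exceptional set can be nonempty. Example \ref{extime} shows that the topology cannot be strengthened to $C^2$ in time and state. Our method does not decide whether a given cost is exceptional.

We do not claim that the optimal control is adapted to the Brownian filtration; closed-loop equations in stochastic control can fail to have strong solutions \cite{CR}. We also leave open the case where $\sigma$ depends on $Z$, and the question whether $M$ vanishes generically in Theorem \ref{second}.

\section{Appendix}

The conditions of the first lemma are classical on Brownian filtrations \cite{An,PW}. We check that the arguments apply on any basis.

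\begin{lemma}\label{stab}
Under $(\mathbf H_1)$, each of the following conditions implies $(\mathbf H_2)$.

(i) The Lipschitz constant $L_0$ of $(b,\sigma)$ in $(y,z)$ is small enough, or $T$ is small enough, the other constants being given. This includes decoupled systems.

(ii) There are a $k\times d$ matrix $G$ and $c>0$ such that, for all $t,u$ and all increments $\Delta$ between two values of $\theta$,
\[
\langle G\Delta b,\Delta y\rangle+\langle G\Delta\sigma,\Delta z\rangle-\langle G\Delta x,\Delta h\rangle\le-c|\Delta x|^2,\qquad\langle G\Delta x,\Delta\varphi\rangle\ge c|\Delta x|^2 .
\]
\end{lemma}

\begin{proof}
Lipschitz backward equations with an orthogonal martingale are uniquely solvable on every basis and satisfy the usual $L^2$ estimate \cite[Section 5]{EPQ}. Include the difference of the initial values in $\mathfrak e$. The forward and backward estimates read
\begin{align*}
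\|\Delta X\|&\le C\big(\mathfrak e+L_0\sqrt T\,\|\Delta(Y,Z)\|\big),\\
\|\Delta(Y,Z,M)\|^2&\le C\Big(\mathfrak e^2+E|\Delta X_T|^2+E\int_s^T|\Delta X_t|^2dt\Big),
\end{align*}
where $C$ stays bounded as $L_0$ or $T$ decreases. In case (i) they give the estimate in $(\mathbf H_2)$, and existence follows by contraction.

In case (ii), apply It\^o's formula to $\langle G\Delta X,\Delta Y\rangle$. The bracket of $\Delta X$ with $\Delta M$ vanishes, so
\[
E|\Delta X_T|^2+E\int_s^T|\Delta X_t|^2dt\le C\mathfrak e\,\|\Delta\Theta\| .
\]
Together with the two estimates above, this gives $\|\Delta\Theta\|\le C\mathfrak e$. The condition on $\varphi$ makes $G$ injective. Hence the same bound holds, with a common constant, for all convex combinations of $(b,\sigma,h,\varphi)$ with the decoupled system $(0,0,Gx,Gx)$. Solvability with arbitrary inhomogeneous terms propagates along this segment in steps of fixed length, by contraction.
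\end{proof}

\begin{lemma}\label{super}
Let $(\nu,q)$ be a flow, and let $G(r,t,\xi)$ be as in the proof of Lemma \ref{chat}. There are a filtered probability space, a white noise $\mathcal W$ and a continuous adapted process $\hat\xi$ with marginals $\nu_t$ which satisfy the equation at the beginning of that proof.
\end{lemma}

\begin{proof}
We use Trevisan's superposition principle \cite[Theorem 2.5]{Tr}. Suppose that a weakly continuous family of probability measures $\nu_t$ solves a Fokker--Planck equation whose Borel drift and covariance are integrable for $\nu_t(d\xi)dt$. The principle states that the $\nu_t$ are the marginals of a continuous solution of the corresponding martingale problem.

By (\ref{FP}), it applies to the drift $\int B\,dq$ and the covariance $\int\Sigma\Sigma^*dq$. The martingale part $L$ of the resulting process has bracket $\int_0^\cdot\Phi_t\Phi_t^*dt$, where $\Phi_t:L^2([0,1);\R^m)\to\R^{d+k}$ is integration against $\Sigma(t,\hat\xi_t,a_t(\cdot))$. We now use the usual representation of $L$ by a white noise \cite{EKM}. Add an independent cylindrical Wiener process $\mathcal W'$ on $L^2([0,1);\R^m)$, and let $\Phi_t^+$ be the pseudo-inverse of $\Phi_t$. By L\'evy's theorem,
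\[
d\mathcal W_t=\Phi_t^+\,dL_t+(\mathrm{Id}-\Phi_t^+\Phi_t)\,d\mathcal W'_t
\]
defines a cylindrical Wiener process, that is a white noise, and $dL_t=\Phi_t\,d\mathcal W_t$.
\end{proof}

\end{document}
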